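# On Depth in Linear Transformers with Unbounded Inputs: Learnability and Scaling Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear transformers are the standard model in the theory of in-context learning. One layer performs a gradient step, and deeper models can run Newton-type methods when the spectrum of the prompt lies in a known interval. However, the usual input distributions are unbounded, and for them it has been open whether depth drives the population risk to the Bayes risk, and how fast. We answer both questions for linear regression in terms of the truncated Carleman series $\Omega_L=\sum_{k\le 3^L}m_{k-1}/m_k$, where $m_k$ are the absolute moments of the inputs. First, whenever this series diverges, transformers of width $O(d)$ reach the Bayes risk. Next, for $n\ge d$ noiseless examples with independent entries and a regular density, we prove that *the best risk at depth $L$ is of exact order $\Omega_L^{-(n-d+1)}$*. This is $3^{-L(n-d+1)/2}$ for Gaussian inputs, $L^{-(n-d+1)}$ for Laplace inputs, and a positive constant for stretched-exponential or polynomial tails. We then find the joint law in depth and context length when the covariance varies between prompts, with constants independent of $n$ and $d$. Finally, with standard log-normal feature scales, no linear transformer of any size explains 2% of the label variance, although least squares is exact.

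## 1 Introduction

Transformers can solve a regression problem from the examples in their prompt [1], an ability called *in-context learning (ICL)*. Much of its theory concerns linear self-attention. One layer implements a step of gradient descent [2], and for Gaussian inputs with a fixed covariance, a preconditioned step is optimal among one-layer models [3, 4, 5].

A single step cannot adapt to the prompt. Zhang, Frei and Bartlett [5] drew a new diagonal covariance with exponential entries for each prompt. They showed that the learned step size is a ratio of moments, and that even with infinite context the prediction is on average one third of the label. They left deeper models open.

Later work showed that depth helps. If the prompt covariance has its spectrum in a known interval with condition number $\kappa$, then $O(\log\kappa+\log\log(1/\epsilon))$ layers reach error $\epsilon$ [6, 7, 8], and order $\log\kappa$ layers are necessary [9]. These upper bounds do not control the population squared loss, even for Gaussian inputs. A depth-$L$ model is a polynomial of degree up to $3^L$, so the rare prompts outside the interval can dominate its risk. Two questions remain:

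1. *For which input distributions can deep linear transformers reach the Bayes risk?*
2. *How does their best risk scale with depth and context length?*

We begin in Section 4.1 with an upper bound that depends on the tails only through moments. It shows that Carleman's condition suffices for learning, under any dependence among the inputs.

Section 4.2 proves matching lower bounds for independent entries with a regular density. They hold for every width and every choice of weights, so Carleman's condition is also necessary in this class. To our knowledge, this gives the first tight depth law for the population risk on the Gaussian benchmark of [1] at fixed $n$ and $d$.

Section 4.3 treats random covariances, uniformly in $n$ and $d$. The example of [5] turns out to be critical. Its risk is of order $9^{-L}$ up to depth $\log_3 n$, and decays only as a fourth power of the additional depth afterwards. Heavier tails can leave an error that neither depth nor context removes.

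## 2 Additional related work

### 2.1 Depth in in-context regression

One-layer obstructions and multi-layer constructions are also known for dynamical systems [10] and latent-factor models [11]. Bai et al. [12] obtain risk bounds with nonlinear attention and clipping. Power laws in depth for structured linear-attention models are studied in [13, 14], whereas we optimize over all weights. Our lower bounds start from degree counting, as in [9]. Updating tokens by polynomials of their covariance goes back to [2, 7].

### 2.2 Moment problems and weighted approximation

The conditions of Carleman and Krein are classical [15, 16], as are Christoffel function estimates for exponential weights, including the logarithmic behavior for $e^{-|t|}$ [17, 18]. In learning theory, Bun and Steinke [19] used heavy tails to rule out polynomial approximation of halfspaces. Koehler and Wu [20] gave quantitative approximation bounds under Carleman's condition.

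Our one-dimensional estimates adapt the classical product and logarithmic-integral arguments [16], and we prove the versions we need. The new steps are a near-optimal polynomial whose degree triples in each layer at width $O(d)$, and reductions from arbitrary predictors that lose only constant factors.

## 3 Problem setup

**Elementary notations.** Positive constants $c,C$ may change between lines and never depend on $L$. We write $f\asymp g$ if $cg\le f\le Cg$. Matrix norms are spectral unless marked $F$, and $\log^+t=\max(0,\log t)$.

### 3.1 Data distribution

The inputs $x_1,\dots,x_n\in\mathbb R^d$ are the rows of $X$. The query $x_q$ satisfies $\mathbb E\|x_q\|^2<\infty$, and $Z$ is $X$ with the row $x_q$ appended. The labels are $y=Xw+\sigma\varepsilon$, where $w\sim\mathcal N(0,I_d)$, $\varepsilon\sim\mathcal N(0,I_n)$ and $Z$ are independent. With $S=X^\top X/n$ and $\tau=\sigma/\sqrt n$, the Bayes prediction of $w^\top x_q$ is
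$$y^*=x_q^\top(S+\tau^2I)^{\dagger}X^\top y/n .$$
The *spectral measure* $\nu$ on $[0,\infty)$ is defined by
$$\int g\,d\nu=\tfrac1d\,\mathbb E\big[x_q^\top g(S^{1/2})x_q\big].$$

### 3.2 Model details

A linear map embeds $(x_1,y_1),\dots,(x_n,y_n),(x_q,0)$ as tokens $e_1,\dots,e_{n+1}$. Their dimension is the *width*. Each layer has its own weights and computes
$$e_i\leftarrow e_i+\sum_h W_h^{PV}\Big(\frac1n\sum_{j\le n}e_je_j^\top\Big)W_h^{KQ}e_i .$$
The prediction $\widehat y$ is a linear function of the final $e_{n+1}$. We study the best excess risk at depth $L\ge1$,
$$\mathcal E_L=\inf\ \tfrac1d\,\mathbb E(\widehat y-y^*)^2,$$
where the infimum runs over all widths, numbers of heads and weights.

All our upper bounds use width $13d+2$ and an absolute number of heads. All our lower bounds use only that $\widehat y$ is a polynomial of degree at most $3^L$ in $(X,y,x_q)$. They therefore also allow causal masks, biases and positional embeddings.

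### 3.3 The Carleman sum

For a nondecreasing sequence $\mu_1,\mu_2,\ldots\in(0,\infty]$ with $\mu_1<\infty$, put $m_0=1$, $m_k=\mu_1\cdots\mu_k$, and
$$\Omega(D)=\sum_{k\le D}\frac1{\mu_k},\qquad \Omega_L=\Omega(3^L),\qquad T(t)=\prod_{k\ge1}\max\Big(1,\frac t{\mu_k}\Big)=\sup_{k\ge0}\frac{t^k}{m_k}.$$
Directly from the definitions,
$$D/\mu_D\le\Omega(D),\qquad \Omega(3D)\le3\Omega(D),\qquad \log T(et)\ge\#\{k:\mu_k\le t\}.\tag{1}$$

The *moment ratios* of a nonnegative random variable $\rho\not\equiv0$ are $\mu_k=\mathbb E\rho^k/\mathbb E\rho^{k-1}$, with $\mu_k=\infty$ when $\mathbb E\rho^k=\infty$. They are nondecreasing by Cauchy–Schwarz, and $m_k=\mathbb E\rho^k$. Monotonicity and Carleman's inequality give $\Omega(D)\le\sum_{k\le D}m_k^{-1/k}\le e\,\Omega(D)$. Hence $\Omega_L\to\infty$ is exactly *Carleman's condition* $\sum_km_k^{-1/k}=\infty$.

## 4 Main results

We give a general upper bound in Section 4.1, match it for independent entries in Section 4.2, and treat random covariances in Section 4.3.

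### 4.1 Carleman's condition suffices for learning

**Assumption 4.1** (Moment growth). There are a nondecreasing sequence of finite positive numbers $\mu_k$ and a constant $K\ge1$ such that $\int t^k\,d\nu\le K^{k+1}m_{k+2}$ for all integers $k\ge0$.

If $\|Z\|_F$ has all moments, then its moment ratios satisfy this assumption with $K=1$.

**Theorem 4.1** (Upper bound from moments, proof in Appendix A.3). *Under Assumption 4.1, for every integer $b\ge1$,*
$$\mathcal E_L\le C\int_{t>0}(1+\Omega_Lt)^{-2b}\,d\nu+C\,\Omega_L^{-2b}\quad(\sigma=0),\qquad\qquad \mathcal E_L\le Ce^{-c\Omega_L}\quad(\sigma>0).$$
*The constants depend only on $K,b,\tau$, a lower bound on $\mu_1$ and an upper bound on $\mu_{6b+2}$. If $\sigma=0$ and $\nu([0,\epsilon])\le K'\epsilon^\gamma$ for all $\epsilon>0$, then taking $2b>\gamma$ gives $\mathcal E_L\le C\,\Omega_L^{-\gamma}$, where $C$ also depends on $K'$ and $\gamma$.*

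Without noise, $L$ layers thus resolve the eigenvalues of $S^{1/2}$ down to $1/\Omega_L$.

**Corollary 4.1** (Learnability). *If $\|Z\|_F$ satisfies Carleman's condition, then $\mathcal E_L\to0$ for every $\sigma\ge0$. If $\sigma=0$ and $(X,y)$ is first divided by $\|X\|_F$ (when nonzero), then $\mathcal E_L\to0$ for every input law.*

Both claims follow from Theorem 4.1 by dominated convergence. In the second, normalization preserves $y=Xw$ and $y^*$. It also confines $\nu$ to $[0,1]$, so we may take $\mu_k=1$.

### 4.2 The Carleman sum determines the depth law

Moments alone cannot give lower bounds, since a distribution may have large gaps in its support. Markov's inequality gives $\Pr(\rho\ge t)\le1/T(t)$. We ask that the density not fall far below this bound.

**Assumption 4.2** ($\beta$-regularity). The variable $\rho>0$ has a finite second moment and a density $f$. For some $\beta>0$ and $K\ge1$, with $T$ built from the moment ratios of $\rho$,
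$$K^{-1}\min(1,t)^{\beta-1}\,T(Kt)^{-K}\le f(t)\le Kt^{\beta-1}\qquad(t>0).$$

**Example 4.1.** If $f(t)\propto t^{\beta-1}e^{-(t/t_0)^\alpha}$, Stirling's formula gives $\mu_k\asymp k^{1/\alpha}$. By (1), $\log T(t)\ge ct^\alpha-1$, so $f$ is $\beta$-regular. The uniform law on $[0,1]$ is 1-regular because $T=\infty$ beyond 1. The absolute value of a Student variable with finite variance is 1-regular because $T(t)\ge\max(1,t^2/m_2)$.

**Theorem 4.2** (Depth law, proof in Appendix A.6). *Let the entries of $Z$ be i.i.d. and symmetric, with a 1-regular absolute value whose moment ratios define $\Omega_L$. Then*
$$\mathcal E_L\asymp\Omega_L^{-(n-d+1)}\quad(\sigma=0,\ n\ge d),\qquad\qquad ce^{-C\Omega_L}\le\mathcal E_L\le Ce^{-c\Omega_L}\quad(\sigma>0).$$
*The constants depend on $n,d,\sigma$ and the law of the entries. In both cases, $\mathcal E_L\to0$ if and only if Carleman's condition holds.*

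Example 4.1 gives the following rates, where $\gamma=n-d+1$.

| Entries | $\Omega_L$ | $\mathcal E_L$, noiseless | $\mathcal E_L$, noisy |
|---|---|---|---|
| Uniform | $3^L$ | $3^{-\gamma L}$ | $\exp(-\Theta(3^L))$ |
| Gaussian | $3^{L/2}$ | $3^{-\gamma L/2}$ | $\exp(-\Theta(3^{L/2}))$ |
| Laplace | $L$ | $L^{-\gamma}$ | $\exp(-\Theta(L))$ |
| Stretched exponential ($\alpha<1$), Student | $1$ | $\Theta(1)$ | $\Theta(1)$ |

In particular, the noiseless population risk never has the doubly exponential decay that Newton's method achieves on a well-conditioned prompt. Nearly singular prompts set the exponent $\gamma$, and large prompts set the resolution $1/\Omega_L$.

### 4.3 Beyond a fixed covariance

Now let each prompt have its own covariance $\Lambda=\mathrm{diag}(\rho_1^2,\dots,\rho_d^2)$, where the $\rho_j$ are independent copies of $\rho$. Given $\Lambda$, the rows of $Z$ are i.i.d. $\mathcal N(0,\Lambda)$. We take $\sigma=0$ and $n\ge d$, so least squares is exact and the zero predictor has risk $\mathbb E\rho^2$.

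**Theorem 4.3** (Joint law in depth and context, proof in Appendix A.7). *Let $\rho$ be $\beta$-regular with moment ratios $\mu_k$. For all $L,d\ge1$ and $n\ge2d+\beta+2$,*
$$\mathcal E_L\asymp\Bigg(\sum_{k\le3^L}\frac1{\mu_k\sqrt{1+k/n}}\Bigg)^{-(\beta+2)},$$
*with constants that depend only on the law of $\rho$.*

The example of [5] has $\rho^2\sim\mathrm{Exp}(1)$, so $\beta=2$ and $\mu_k\asymp\sqrt k$. Evaluating the sum settles it at every depth.

**Corollary 4.2** (Exponential variances). *For $\rho^2\sim\mathrm{Exp}(1)$ and $n\ge2d+4$, with absolute constants,*
$$\mathcal E_L\asymp\begin{cases}9^{-L},&L\le\log_3n,\\[2pt] n^{-2}\,(1+L-\log_3n)^{-4},&L>\log_3n.\end{cases}$$

In the first family of Example 4.1, this is the boundary case $\alpha=2$. For $1<\alpha<2$, unlimited depth leaves a risk of order $n^{-(1-1/\alpha)(\beta+2)}$. For $\alpha=1$ it leaves $(\log n)^{-(\beta+2)}$, and for $\alpha<1$ it leaves a constant. For log-normal scales, we can compute the limiting risk exactly.

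**Proposition 4.1** (Log-normal scales cannot be learned, proof in Appendix A.8). *If $\log\rho\sim\mathcal N(0,v)$ with $v>0$, then for all $n\ge d$ and all $L$,*
$$\mathcal E_L\ge\mathbb E\rho^2\cdot\prod_{k\ge1}(1-e^{-4vk}).$$
*For each fixed $d$, the right side equals $\lim_{n\to\infty}\inf_L\mathcal E_L$.*

At $v=1$ the product exceeds $0.98$. By Corollary 4.1, one normalization of the prompt makes the same task learnable. Normalization therefore adds expressive power that no number of linear attention layers can replace.

## 5 Proof skeleton

Two lemmas give the upper bounds, and two give the lower bounds.

A *cubic program of length $N$* is a sequence $F_0,\dots,F_N$ of quadruples of polynomials in a variable $s$. It starts at $F_0=(1,0,s,0)$. Each entry of $F_\ell$ is a polynomial of degree at most three, with constant coefficients, in the entries of $F_{\ell-1}$.

**Lemma 5.1** (Attention runs cubic programs, proof in Appendix A.1). *Suppose that $\nu$ has all moments. Let $r$ be a scalar multiple of an entry of $F_N$, with $r(-\tau^2)=1$. Then $\mathcal E_{N+2}\le\int_{t>0}r(t^2)^2\,d\nu$.*

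We next build a polynomial with a steep slope at zero and integrable growth. For Laplace inputs, all scales contribute equally to the slope, so a polynomial tuned to one interval is not enough.

**Lemma 5.2** (Multiscale polynomial, proof in Appendix A.2). *Under Assumption 4.1, fix integers $b\ge1$ and $J\ge0$. Let $k_j=6b\,3^j+2$, $a_j=2K\mu_{k_j}$ and $\omega=\sum_{j=0}^J3^j/a_j$. Define real polynomials $A,B$ by*
$$z(\zeta)=\prod_{j=0}^J\Big(1+\frac\zeta{a_j}+\frac{\zeta^2}{a_j^2}\Big)^{3^j}=A(-\zeta^2)+\zeta B(-\zeta^2).$$
*Then the following hold.*

1. *A cubic program of length $J+1$ ends at $(A,B,sA,sB)$.*
2. *For $t\ge0$, $|z(it)|\le\Psi(t)$, where $\Psi\ge1$ and $\int\Psi^{2b}\,d\nu\le2Km_2$.*
3. *$\Omega(3^J)\le(24Kb+k_0a_0/\mu_1)\,\omega$.*

For the lower bounds, we first remove the nonlinear dependence on the labels.

**Lemma 5.3** (Projection on the task, proof in Appendix A.4). *For every polynomial $P$ of degree at most $D$, there is an $\mathbb R^n$-valued polynomial $\phi$ of degree at most $D-1$ such that*
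$$\mathbb E_w\big(w^\top x_q-P(X,Xw,x_q)\big)^2\ge\|x_q-X^\top\phi(Z)\|^2 .$$

No choice of $\phi$ changes the component of this residual in $\ker X$. The last lemma shows that this error persists over distances of order $1/\Omega(D)$ from a singular prompt.

**Lemma 5.4** (Limit of resolution, proof in Appendix A.5). *Take any sequence as in Section 3.3, and $\gamma,K\ge1$. Put $V(t)=\min(1,|t|)^{\gamma-1}T(K|t|)^{-K}$. For every $D\ge1$, every real polynomial $p$ of degree at most $D$ and every $\eta>0$,*
$$\int_{\mathbb R}p^2V\,dt\ge c\,\min(1,\eta)^{\gamma}\,e^{-C\eta\Omega(D)}\max\big(|p(0)|,|p(i\eta)|\big)^2,$$
*where $c,C$ depend only on $\gamma,K$.*

Taking $\eta=1/\Omega(D)\le\mu_1$ yields
$$\int_{\mathbb R}p^2V\,dt\ge c\,\Omega(D)^{-\gamma}p(0)^2,\tag{2}$$
where $c$ now also depends on an upper bound for $\mu_1$. We apply these inequalities along lines in the space of prompts.

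## 6 Conclusion and Discussion

The first $3^L$ moment ratios determine the best risk of a depth-$L$ linear transformer on regular input distributions. They give a necessary and sufficient condition for learning, tight depth laws, and a joint law in depth and context for random covariances.

**Limitations.** We study the best weights, and do not show that training finds them. The constants in Theorem 4.2 depend on $n$ and $d$, and its noisy bounds match only up to constants in the exponent. The necessity of Carleman's condition is proved under Assumption 4.2. The lower bounds concern polynomial architectures, so they do not apply to softmax attention.

## Appendix A: Proofs

### A.1 Proof of Lemma 5.1

**Step one: compute the risk.** Define the polynomial $u$ by $r(s)=1-(s+\tau^2)u(s)$, and let $\widehat y=x_q^\top u(S)X^\top y/n$. Given $Z$, the vector $X^\top y/n$ is centered with covariance $S(S+\tau^2I)$. Therefore
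$$\tfrac1d\,\mathbb E(\widehat y-y^*)^2=\int_{t>0}r(t^2)^2\frac{t^2}{t^2+\tau^2}\,d\nu .\tag{3}$$
It suffices to implement predictors whose risks converge to (3).

**Step two: implement a cubic map in one layer.** For now, allow layer $\ell$ to replace its residual term $e_i$ by $U_\ell e_i$, where $U_\ell$ takes linear combinations of $d$-dimensional blocks.

Call a polynomial $p$ *stored* if a fixed block of every token equals $p(S)x_i$, with $x_{n+1}=x_q$. A head whose value, key and query blocks store $p_1,p_2,p_3$ outputs
$$\frac1n\sum_{j\le n}p_1(S)x_jx_j^\top p_2(S)p_3(S)x_i=(s\,p_1p_2p_3)(S)\,x_i .$$
One layer can thus overwrite its blocks by any linear combinations of stored polynomials and of such products.

For a real number $v$, write $p^{[v]}=(p-p(v))/(s-v)$. Call $p$ *held* if $p$, $p^{[0]}$ and $p^{[-\tau^2]}$ are stored. We always keep the constant 1, whose divided differences vanish. If $p,q$ are held and $g$ is stored, then
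$$pqg=p(0)q(0)\,g+s\,p^{[0]}qg+p(0)\,s\,q^{[0]}\cdot1\cdot g$$
is computable in one layer. If $g$ is also held, then for $v\in\{0,-\tau^2\}$,
$$(pqg)^{[v]}=qg\,p^{[v]}+p(v)\,g\,q^{[v]}+p(v)q(v)\,g^{[v]}.$$
Each term is a stored polynomial times at most two held ones, so it is computable in the same layer. Hence, if $F_{\ell-1}$ is held, one layer makes $F_\ell$ held.

The first layer produces $s=s\cdot1\cdot1\cdot1$, with $s^{[v]}=1$, so it makes $F_0$ held. After $N$ more layers, $u=-r^{[-\tau^2]}$ is a multiple of a stored polynomial. A last head with value $y_j$, key $u(S)x_j$ and query $x_q$ writes $\widehat y$ to an output coordinate. We use 13 blocks, one label coordinate and one output coordinate. One head per triple of blocks suffices.

**Step three: restore the residual connection.** Add $\epsilon I$ to each $U_\ell$ on the 13 blocks. For all small $\epsilon>0$ these maps are invertible. Multiplying the tokens after layer $\ell$ by $(U_\ell\cdots U_1)^{-1}$ makes every residual map the identity. The attention weights and the readout absorb this change of basis.

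The resulting model has the form in Section 3.2, and it implements a polynomial $u_\epsilon$ in place of $u$. The degree of $u_\epsilon$ is bounded, and its coefficients converge to those of $u$ as $\epsilon\to0$. Since $\nu$ has all moments, its risk converges to (3). ∎

### A.2 Proof of Lemma 5.2

**Step one: the program.** Start from $z=1$ and apply $z\leftarrow z^3(1+\zeta/a+\zeta^2/a^2)$ for $a=a_J,\dots,a_0$ in this order. With $s=-\zeta^2$, we have $z^3=A_3+\zeta B_3$, where
$$A_3=A^3-3sAB^2,\qquad B_3=3A^2B-sB^3 .$$
The updated pair is
$$A'=(1-s/a^2)A_3-sB_3/a,\qquad B'=(1-s/a^2)B_3+A_3/a .$$
So $A',B',sA',sB'$ are homogeneous cubics in $(A,B)$ whose coefficients have degree at most three in $s$. In each monomial, attach the copies of $s$ to distinct factors. This expresses all four as cubics in $(A,B,sA,sB)$ with constant coefficients.

**Step two: the envelope.** For $t\ge0$, we have $|1+it-t^2|^2=1-t^2+t^4\le\max(1,t)^4$. Hence
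$$|z(it)|\le\Psi(t):=\prod_{j=0}^J\max(1,t/a_j)^{2\cdot3^j}.$$
The intervals $(2b\,3^j,6b\,3^j]$ are disjoint. The $j$-th contains $4b\,3^j$ integers $k$, each satisfying $2K\mu_{k+2}\le a_j$. Thus
$$\Psi(t)^{2b}\le\prod_{k\ge1}\max\Big(1,\frac t{2K\mu_{k+2}}\Big)\le\sum_{k\ge0}\frac{m_2\,t^k}{(2K)^km_{k+2}} .$$
Assumption 4.1 bounds the integral of the $k$-th term by $Km_22^{-k}$.

**Step three: the slope.** The $12b\,3^j$ indices in $(k_j,k_{j+1}]$ contribute at most $24Kb\,3^j/a_j$ to $\Omega$. The first $k_0$ indices contribute at most $k_0/\mu_1\le(k_0a_0/\mu_1)\omega$. Summing over $j\le J$ and using $k_{J+1}\ge3^J$ proves the third claim. ∎

### A.3 Proof of Theorem 4.1

If $L<b+2$, then $\Omega_L\le C$ and the zero predictor has excess risk at most $Km_2$. Otherwise, apply Lemma 5.2 with $J=L-b-2$. By (1), $\omega\ge c\,\Omega_L$.

**Noiseless labels.** Since $B(0)=z'(0)=\omega$, the polynomial $r=(B/\omega)^b$ satisfies $r(0)=1$. A cubic program of length $J+b=L-2$ computes $B^b$. We use $tB(t^2)=\operatorname{Im}z(it)$.

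For $0<t\le a_0$, each factor $1+it/a_j-t^2/a_j^2$ has modulus at most 1 and lies within $2t/a_j$ of 1. Hence $|z(it)|\le1$ and $|z(it)-1|\le2\omega t$, which gives
$$|B(t^2)|/\omega\le\min\big(2,1/(\omega t)\big)\le3/(1+\omega t).$$
For $t>a_0$, we have $|B(t^2)|/\omega\le\Psi(t)/(\omega a_0)$. Lemma 5.1 now yields
$$\mathcal E_L\le9^b\int_{t>0}(1+\omega t)^{-2b}\,d\nu+2Km_2(\omega a_0)^{-2b},$$
which proves the first bound. If $\nu([0,\epsilon])\le K'\epsilon^\gamma$ and $2b>\gamma$, then
$$\int(1+\Omega_Lt)^{-2b}\,d\nu=2b\int_0^\infty\frac{\nu([0,u/\Omega_L])}{(1+u)^{2b+1}}\,du\le C\,\Omega_L^{-\gamma}.$$
Also $\Omega_L^{-2b}\le C\,\Omega_L^{-\gamma}$, because $\Omega_L\ge1/\mu_1$.

**Noisy labels.** Take $r=A/A(-\tau^2)$. Since $z$ is positive on the real line and $\log(1+u)\ge u/(1+u)$,
$$A(-\tau^2)=\frac{z(\tau)+z(-\tau)}2\ge\frac12\exp\Big(\frac{\tau\omega}{1+\tau/a_0}\Big).$$
Moreover, $\int A(t^2)^2\,d\nu\le\int\Psi^{2b}\,d\nu\le2Km_2$. Lemma 5.1 gives $\mathcal E_L\le Ce^{-c\Omega_L}$, with zero weights in any unused layers. ∎

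### A.4 Proof of Lemma 5.3

Put $\phi(Z)=\mathbb E_w[(\nabla_yP)(X,Xw,x_q)]$. Gaussian integration by parts gives
$$\mathbb E_w\big[w\,(w^\top x_q-P)\big]=x_q-X^\top\phi(Z).$$
The coordinates of $w$ are orthonormal in $L^2$, so Bessel's inequality proves the claim. ∎

### A.5 Proof of Lemma 5.4

**Step one: replace the far tail.** Let $a=\mu_D/K$ and $T_D(t)=\prod_{k\le D}\max(1,t/\mu_k)$. For $|t|\le a$, we have $T(K|t|)=T_D(K|t|)$. Define $\widetilde V=V$ on $[-a,a]$, and
$$\widetilde V(t)=V(a)\,(28|t|/a)^{-2D-2}\qquad(|t|>a).$$
If $a=\infty$, then $\widetilde V=V$ and all terms involving $a$ below are absent.

Expand $p$ in Legendre polynomials on $[a/2,a]$. The $k$-th Legendre polynomial has modulus at most $(2|u|)^k$ for real $|u|\ge1$. For $|t|\ge a$, the rescaled variable $u=4t/a-3$ satisfies $1\le|u|\le7|t|/a$. Cauchy–Schwarz gives
$$p(t)^2\le\frac2a(D+1)^2\Big(\frac{14|t|}a\Big)^{2D}\int_{a/2}^ap^2\le\frac2a\Big(\frac{28|t|}a\Big)^{2D}\int_{a/2}^ap^2 .$$
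Since $V\ge2^{1-\gamma}V(a)$ on $[a/2,a]$, integration yields
$$\int p^2\widetilde V\le2^{\gamma+1}\int p^2V.\tag{4}$$

**Step two: bound the logarithmic integral.** By construction,
$$\log\frac1{\widetilde V(t)}\le(\gamma-1)\log^+\frac1{|t|}+K\log T_D(K|t|)+\mathbf 1_{|t|>a}\,(2D+\gamma+1)\log\frac{28|t|}a .$$
We integrate this against the Poisson density $\pi_\eta(t)=\eta/(\pi(t^2+\eta^2))$. After the substitution $t=\eta u$, the first term contributes at most $(\gamma-1)(\log^+(1/\eta)+1)$.

For the other two terms, use $\pi_\eta(t)\le\eta/(\pi t^2)$ and $\int_0^\infty\log^+(t/h)\,t^{-2}\,dt=1/h$. They contribute at most $K^2\eta\,\Omega(D)$ and $C\eta D/\mu_D$, respectively. By (1),
$$\int\log(1/\widetilde V)\,\pi_\eta\le(\gamma-1)\log^+(1/\eta)+C+C\eta\,\Omega(D).\tag{5}$$

**Step three: apply Jensen's inequality.** Assume $p\not\equiv0$. For a root $\zeta$ of $p$, let $\zeta'$ be whichever of $\zeta,\bar\zeta$ lies in the closed lower half-plane. Poisson's formula gives
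$$\int\log|t-\zeta|\,\pi_\eta(t)\,dt=\log|i\eta-\zeta'|\ge\log\max(|\zeta|,|i\eta-\zeta|).$$
Let $M=\max(|p(0)|,|p(i\eta)|)$. Sum over the roots, and then use Jensen's inequality and $\pi_\eta\le1/(\pi\eta)$:
$$\log M^2\le\int\log(p^2)\,\pi_\eta\le\log\Big(\frac1{\pi\eta}\int p^2\widetilde V\Big)+\int\log(1/\widetilde V)\,\pi_\eta .$$
Substituting (4) and (5) finishes the proof. ∎

### A.6 Proof of Theorem 4.2

Let $D=3^L$ and $\gamma=n-d+1$. Write $X=(X',\xi)$, where $\xi$ is the last column.

**Step one: upper bounds.** If some moment is infinite, then $\Omega_L$ is bounded and the zero predictor suffices. Otherwise, let $N=(n+1)d$. Minkowski's inequality gives
$$\int t^k\,d\nu\le\mathbb E\|Z\|_F^{k+2}\le N^{k+1}m_{k+2},$$
so Assumption 4.1 holds. Theorem 4.1 gives the noisy bound.

For the noiseless bound, we need $\nu([0,\epsilon])\le C\epsilon^\gamma$. The query is independent of $X$, so $\nu([0,\epsilon])\le m_2\Pr(\lambda_{\min}(S)\le\epsilon^2)$. On this event, some column of $X$ lies within $\sqrt{nd}\,\epsilon$ of the span of the others. By symmetry and a union bound, it suffices to consider $\xi$.

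Condition on $X'$, which has full column rank almost surely. Let $Q\in\mathbb R^{n\times\gamma}$ have orthonormal columns spanning $\operatorname{col}(X')^\perp$. By Cauchy–Binet, some $\gamma\times\gamma$ minor of $Q$ has modulus at least $\binom n\gamma^{-1/2}$. Conditioning on the remaining coordinates of $\xi$ shows that $Q^\top\xi$ has density at most $\binom n\gamma^{1/2}K^\gamma$. Hence $\Pr(\|Q^\top\xi\|\le\sqrt{nd}\,\epsilon)\le C\epsilon^\gamma$.

**Step two: the noiseless lower bound.** Here $y^*=w^\top x_q$ almost surely. By Lemma 5.3, it suffices to bound $\mathbb E\|h\|^2$ from below, where $h=x_q-X^\top\phi(Z)$.

Fix $X'$ and $x_q$. Write $\xi=\xi_0+t\theta$, where $\xi_0\in\operatorname{col}(X')$, $t\in\mathbb R$, and $\theta$ is a unit vector in $\operatorname{col}(X')^\perp$. Lebesgue measure becomes $\frac12|t|^{\gamma-1}\,dt\,d\theta\,d\xi_0$.

Restrict to $\|\xi_0\|\le\mu_1/(2K)$. Then $K\|\xi\|\le\max(\mu_1,2K|t|)$. Since $T(\mu_1)=1$, Assumption 4.2 bounds the density of $\xi$ from below by $c\,T(2K|t|)^{-nK}$.

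Let $u$ be a unit vector in the kernel of $(X',\xi_0)$. Then $p(t)=u^\top h$ is a polynomial of degree at most $D$, with $p(0)=u^\top x_q$ and $p^2\le\|h\|^2$. By (2), with $2nK$ in place of $K$, the integral over $t$ is at least $c\,\Omega_L^{-\gamma}(u^\top x_q)^2$. Since $u$ does not depend on $x_q$, we have $\mathbb E(u^\top x_q)^2=m_2$. Integrating over $\theta$, $\xi_0$ and $X'$ gives $\mathcal E_L\ge c\,\Omega_L^{-\gamma}$.

**Step three: the noisy lower bound.** Write $\xi=t\theta$ with $\theta$ a unit vector in $\mathbb R^n$. Put $H=(X'X'^\top+\sigma^2I)^{-1}$ and $\kappa=\theta^\top H\theta$. We have $y=y'+tw_d\theta$, where $y'$ depends on neither $t$ nor $w_d$. By Sherman–Morrison, the last coordinate of the posterior mean of $w$ is
$$\xi^\top(XX^\top+\sigma^2I)^{-1}y=\frac{t\,\theta^\top Hy'+\kappa t^2w_d}{1+\kappa t^2}.$$

Regard $\widehat y-y^*$ as a function of $(Z,w,\varepsilon)$, and take its part that is odd in each of $w_d$ and $x_{q,d}$. This does not increase its $L^2$ norm, because both sign changes preserve the joint law. With all variables except $t$ fixed, this part equals $p(t)/(1+\kappa t^2)$, where
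$$p(t)=(1+\kappa t^2)\widetilde P(t)-x_{q,d}\,w_d\,\kappa t^2$$
and $\widetilde P$ is a polynomial of degree at most $D$. Whatever the predictor, $p(i/\sqrt\kappa)=x_{q,d}w_d$.

Restrict to the event $\|X'\|\le1$, which has positive probability. On it, $\sigma\le\kappa^{-1/2}\le\sqrt{1+\sigma^2}$. The density of $\xi$ is at least $c\,T(K|t|)^{-nK}$, and the polar Jacobian is $|t|^{n-1}/2$. Also $1+\kappa t^2\le C\,T(|t|)$, because $T(t)\ge\max(1,t^2/m_2)$.

Apply Lemma 5.4 with exponent $n$, constant $nK+2$, degree $D+2$ and $\eta=\kappa^{-1/2}$. By (1), the integral over $t$ is at least $ce^{-C\Omega_L}x_{q,d}^2w_d^2$. Averaging over the other variables proves the bound. ∎

### A.7 Proof of Theorem 4.3

Let $\bar\mu_k=\mu_k\sqrt{1+k/n}$, and let $\bar m_k,\bar T,\bar\Omega_L$ be the associated quantities. We must show that $\mathcal E_L\asymp\bar\Omega_L^{-(\beta+2)}$. All constants in this proof depend only on the law of $\rho$.

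**Step one: the upper bound.** If some moment of $\rho$ is infinite, then $\bar\Omega_L\le C$ and the zero predictor suffices. So assume that all moments are finite.

Write $S=\Lambda^{1/2}\Gamma\Lambda^{1/2}$, where $\Gamma=G^\top G/n$ and $G$ is a standard Gaussian $n\times d$ matrix independent of $\Lambda$. Let $\lambda=\lambda_{\min}(\Gamma)$. We use two standard estimates, valid for $u,\epsilon>0$:
$$\Pr\big(\|G\|>\sqrt n+\sqrt d+u\big)\le e^{-u^2/2},\qquad \Pr\big(\sqrt\lambda\le\epsilon\big)\le\Big(\frac{en\epsilon}{n-d+1}\Big)^{n-d+1}.$$
The first is [21, Theorem II.13]. The second follows from [22, Proposition A.3] for $d\ge2$, and from the chi-square Chernoff bound for $d=1$. Since $n\ge2d+\beta+2$, they imply
$$\mathbb E\|\Gamma\|^{k/2}\le C^k(1+k/n)^{k/2},\qquad\mathbb E\lambda^{-1-\beta/2}\le C .$$

The ordered eigenvalues of $S$ are at most $\|\Gamma\|$ times those of $\Lambda$. By von Neumann's trace inequality,
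$$\int t^k\,d\nu=\tfrac1d\,\mathbb E\operatorname{tr}(\Lambda S^{k/2})\le m_{k+2}\,\mathbb E\|\Gamma\|^{k/2}\le C^{k+1}\bar m_{k+2}.$$
The last step uses $\prod_{j\le k}(1+j/n)\ge(k!/k^k)(1+k/n)^k\ge e^{-k}(1+k/n)^k$. Thus Assumption 4.1 holds for $\bar\mu$.

Let $\Pi$ be the spectral projector of $S$ on $[0,\epsilon^2]$. Since $S\succeq\lambda\Lambda$,
$$\operatorname{tr}(\Lambda\Pi)\le\lambda^{-1}\epsilon^2\operatorname{rank}\Pi\le\lambda^{-1}\epsilon^2\,\#\{j:\lambda\rho_j^2\le\epsilon^2\}.$$
Assumption 4.2 gives $\Pr(\rho\le t)\le Kt^\beta/\beta$. Hence
$$\nu([0,\epsilon])\le(K/\beta)\,\epsilon^{\beta+2}\,\mathbb E\lambda^{-1-\beta/2}\le C\epsilon^{\beta+2}.$$
Theorem 4.1 now gives the upper bound. Its constants are uniform in $n$ because $\mu_k\le\bar\mu_k\le\mu_k\sqrt{1+k}$.

**Step two: reduce the lower bound to one variable.** By Lemma 5.3, the risk is at least $\frac1d\sum_j\mathbb Eh_j^2$, where $h=x_q-X^\top\phi(Z)$.

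The $j$-th column of $Z$ is independent of the others and can be written as $t\theta$. Here $\theta$ is uniform on the sphere of radius $\sqrt{n+1}$ in $\mathbb R^{n+1}$, and $t=\pm\rho\chi$. The sign is uniform, $(n+1)\chi^2$ is chi-square with $n+1$ degrees of freedom, and all these variables are independent.

Fix the other columns and $\theta$. Then $h_j=t\,p(t)$ for a polynomial $p$ of degree at most $3^L$, with
$$p(0)=\theta_{n+1}-\theta_{1:n}^\top\phi_0 .$$
The vector $\phi_0$ is $\phi$ evaluated with column $j$ set to zero, so it does not depend on $\theta$. Since $\mathbb E\theta\theta^\top=I$, we get $\mathbb E_\theta\,p(0)^2=1+\|\phi_0\|^2\ge1$. Consequently,
$$\mathcal E_L\ge\inf\big\{\mathbb E[t^2p(t)^2]:\ \deg p\le3^L,\ p(0)=1\big\}.\tag{6}$$
This inequality holds for all $n\ge d$ and does not use regularity.

**Step three: bound the density of $\rho\chi$.** This density is $g(t)=\mathbb E[f(t/\chi)/\chi]$. The density of $\chi$ is proportional to $v^ne^{-(n+1)v^2/2}$. For $u\ge1$, the substitution $v\mapsto uv$ therefore gives
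$$\Pr(u\le\chi\le2u)\ge e^{-2(n+1)(u^2-1)}\Pr(1\le\chi\le2)\ge c\,e^{-4n(u^2-1)}.$$
Here $\Pr(1\le\chi\le2)$ is positive for every $n$ and tends to $1/2$.

Fix $t>0$. Let $k=\#\{j:\bar\mu_j\le Kt\}$, which is finite, and let $u=\sqrt{1+(k+1)/n}$. Then $Kt/u<\mu_{k+1}$, and $u\mu_j\ge\bar\mu_j$ for $j\le k$. Comparing the products factor by factor gives $T(Kt/u)\le\bar T(Kt)$.

Restrict the expectation defining $g$ to $u\le\chi\le2u$, and use Assumption 4.2:
$$g(t)\ge c\,e^{-4(k+1)}(2u)^{-1-\beta}\min(1,t)^{\beta-1}\,\bar T(Kt)^{-K}.$$
We have $u\le e^{k+1}$, and $e^k\le\bar T(eKt)$ by (1). It follows that
$$t^2g(t)\ge c\,\min(1,t)^{\beta+1}\,\bar T(Ct)^{-C}.$$
Apply (2) to the sequence $\bar\mu$ with $\gamma=\beta+2$, noting that $\bar\mu_1\le2\mu_1$. Together with (6), this gives $\mathcal E_L\ge c\,\bar\Omega_L^{-(\beta+2)}$. ∎

### A.8 Proof of Proposition 4.1

In (6), replace $p$ by its even part and condition on $\chi$. Since $\mathbb E\chi^2=1$,
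$$\mathcal E_L\ge\inf_{r(0)=1}\mathbb E[\rho^2r(\rho^2)^2]=\mathbb E\rho^2\cdot\inf_{r(0)=1}\widetilde{\mathbb E}\,r(s)^2 .$$
The infimum is over polynomials, $s=\rho^2$, and $\widetilde{\mathbb E}$ refers to the law reweighted by $\rho^2/\mathbb E\rho^2$. Under this law, $\log s$ is Gaussian with variance $4v$. Its moments $M_k=\widetilde{\mathbb E}s^k$ thus satisfy $M_{j+k}=M_jM_ke^{4vjk}$.

The remaining computation is the classical one for Stieltjes–Wigert polynomials. Let $r_N=\sum_{j\le N}c_js^j$ be the minimizer of degree at most $N$, and put $g(u)=\sum_jc_jM_ju^j$. For $1\le k\le N$, the normal equations read
$$0=\widetilde{\mathbb E}[r_Ns^k]=M_k\,g(e^{4vk}).$$
Since $g(0)=1$, they force $g(u)=\prod_{k\le N}(1-e^{-4vk}u)$. They also give
$$\widetilde{\mathbb E}\,r_N^2=\widetilde{\mathbb E}\,r_N=g(1)=\prod_{k\le N}(1-e^{-4vk}).$$
Letting $N\to\infty$ proves the lower bound.

For the converse, fix $N$ and $d$. Horner's rule is a cubic program for $r_N$, so Lemma 5.1 gives
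$$\inf_L\mathcal E_L\le\tfrac1d\,\mathbb E\operatorname{tr}\big(\Lambda\,r_N(S)^2\big).$$
As $n\to\infty$, we have $\Gamma\to I$ in every $L^p$, so the right side tends to $\mathbb E[\rho^2r_N(\rho^2)^2]$. Letting $N\to\infty$ proves the equality. ∎
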